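# Classical shadows for every function of a quantum state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to measure copies of an unknown state $\rho$ so that $\mathrm{Tr}(Of(\rho))$ can be estimated later, with both the observable $O$ and the function $f$ chosen after the measurement. We give one joint measurement that is optimal, up to absolute constants and at high accuracy, for every smooth $f$ and every spectrum with top eigenvalue at most $0.99$. Not knowing $O$ in advance costs an additive $\Theta(\|O\|_F\|f(\rho)\rho^{-1}\|_F/\epsilon)$ copies, whatever the spectral gaps. The upper bound comes from a finite-sample theorem that holds for all states and does not involve the dimension. It determines the complexity of shadows for the top $k$ eigenstates, up to logarithms in one additive term, and shows that each power $\rho^t$ with $t\ge2$ is as cheap as a pure state.

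## 1. Introduction

A measurement cannot be undone, so it should answer as many later questions as possible. Classical shadows [1] follow this principle. Copies of a state $\rho$ are measured once, and the record is later used to estimate $\mathrm{Tr}(O\rho)$. For observables of bounded Frobenius norm, the number of copies does not grow with the dimension $d$.

Often the object of interest is a function of $\rho$. Virtual distillation uses the powers $\rho^t$ [2, 3], and principal component analysis uses spectral projectors [4]. Grier, Pashayan and Schaeffer [5] introduced shadows of the principal eigenstate. They asked for optimal bounds, for a version with the top $k$ eigenstates, and for a version with local observables. These questions are instances of one task.

| Spectral classical shadows | Input | Output |
|---|---|---|
| Learning | Copies of $\rho$ | A classical description |
| Estimation | The description, a real function $f$ with $f(0)=0$, and a Hermitian $O$ with $\lVert O\rVert_\infty\le1$ and $\mathrm{Tr}(O^2)\le B$ | $\mathrm{Tr}(Of(\rho))\pm\epsilon$, with probability $9/10$ |

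Throughout, $B\ge1$, $\rho=\sum_ip_i\phi_i$ with $p_1\ge p_2\ge\cdots$, and $g(x)=f(x)/x$. Divided differences are written $f[x,y]$, $f[x,y,z]$, and so on.

Suppose each copy arrived as an eigenstate $\phi_i$ together with its label $i$. We would hold about $np_i$ copies of $\phi_i$, and pure state shadows [6] would contribute $B/(np_i)^2$ to the variance of $\mathrm{Tr}(O\phi_i)$. For $f(\rho)$ this adds up to $Bn^{-2}\sum_ig(p_i)^2$. No such labels exist, and eigenstates with nearby eigenvalues cannot be separated. We show that this variance is achievable anyway, and that no measurement improves on it by more than a constant.

### 1.1 Main result

For a spectrum of rank $r$, padded with zeros, define
$$V_f=\max_{\pi}\sum_{i\le r}p_i\,f[p_i,p_{\pi(i)}]^2,\qquad R_f=\sum_{i\le r}g(p_i)^2,$$
where $\pi$ ranges over injections $[r]\to[2r]$.

**Theorem 1.** *Fix a spectrum $p$ of rank $r$ with $p_1\le0.99$, and a function $f$ that is smooth on $(0,1]$ with $R_f>0$. For every sufficiently small $\beta>0$ there is $\epsilon_0>0$ such that the following holds for all $\epsilon<\epsilon_0$, $B\ge2r$ and $d\ge B+r$. On rank-$r$ states whose eigenvalues are within $\beta$ of $p$, the sample complexity of shadows of $f(\rho)$ is*
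$$\Theta\Big(\frac{V_f}{\epsilon^2}+\frac{\sqrt{BR_f}}{\epsilon}\Big),$$
*with absolute constants. The measurement attaining this depends only on the number of copies and on $d$. The lower bound holds for measurements that know $f$ and $p$.*

The first term is necessary even when $O$ is known in advance. The second is the price of not knowing it. Theorem 1 is uniform in $B$ and $d$, but asymptotic in $\epsilon$. For the two most common families of functions we give non-asymptotic bounds.

**Theorem 2 (eigenspaces).** *Let $P=\phi_j+\dots+\phi_k$, where $p_j,\dots,p_k$ lie at distance at least $\Delta$ from the other eigenvalues and from $0$. Given $j,k,\Delta$, shadows of $P$ and of $\rho P$ can be learned from, respectively,*
$$\mathcal O\Big(\frac{\log^6(2/\Delta)}{\Delta^2}+\frac{\mathrm{Tr}(\rho P)}{\Delta^2\epsilon^2}+\frac{\sqrt{B\,\mathrm{Tr}(\rho^{-2}P)}}{\epsilon}\Big)\quad\text{and}\quad\mathcal O\Big(\frac{\log^6(2/\Delta)}{\Delta^2}+\frac{\mathrm{Tr}(\rho^3P)}{\Delta^2\epsilon^2}+\frac{\sqrt{B\,\mathrm{Tr}P}}{\epsilon}\Big)$$
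*copies.*

*Conversely, let $\Delta\le q\le1/(8k)$, $B\ge2k$ and $\epsilon\le1/100$, and let $d$ be large enough. On states with $q\le p_k\le p_1\le4q$ and $p_k-p_{k+1}\ge\Delta$, shadows of the top-$k$ projector require*
$$\Omega\Big(\frac1{\Delta^2}+\frac{kq}{\Delta^2\epsilon^2}+\frac{\sqrt{kB}}{q\epsilon}\Big)$$
*copies.*

For $j=1$, the operator $\rho P$ is the best rank-$k$ approximation of $\rho$.

**Corollary 3 (powers).** *For each integer $t\ge2$ and each $n\ge t^4$, there is an exactly unbiased estimator of $\mathrm{Tr}(O\rho^t)$ that uses $\mathcal O(n)$ copies in expectation and has variance*
$$\mathcal O_t\Big(\frac{\mathrm{Tr}\rho^{2t-1}}n+\frac{B\,\mathrm{Tr}\rho^{2t-2}}{n^2}+\frac1{n^t}+\frac B{n^{t+1/2}}\Big).$$

Thus $\mathcal O_t(\sqrt B/\epsilon+1/\epsilon^2)$ copies suffice for every state, which is optimal already for pure states [7]. In the worst case $\rho^2$ is therefore cheaper than $\rho$, which needs $\Omega(B^{2/3}/\epsilon^{4/3})$ copies [7].

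In all three results, a median over $\mathcal O(\log M)$ runs handles $M$ pairs $(f,O)$.

### 1.2 Technical challenges

The protocol of [5] projects all copies onto the symmetric subspace, and this rarely succeeds unless $\rho$ is nearly pure. We instead *sort* the copies into the rows of a Young diagram, so that each row is symmetric with certainty, and measure the rows separately.

Row $i$ does not hold copies of $\phi_i$. It is contaminated by other eigenstates and entangled with the other rows. We must find row weights that undo the contamination, and bound the effect of the entanglement without assuming any gap.

A sample of $n$ copies resolves eigenvalues only to about $n^{-1/2}$, so our bound uses majorants of $f$ at that scale. Let $g$ be entire and real on $\mathbb R$. An **envelope at scale $\delta$** is a pair of positive functions $\gamma\le\kappa$ on $\mathbb R$, whose logarithms are $1/\delta$-Lipschitz, such that

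- **(E1)** $|g(z)|\le\gamma(\mathrm{Re}\,z)$ whenever $|\mathrm{Im}\,z|\le\delta$;
- **(E2)** $(|x|+|y|)\,f[x,y]^2\le|x|\kappa(x)^2+|y|\kappa(y)^2$ for all real $x,y$.

An envelope at one scale is also an envelope at every smaller scale. Put
$$V=\kappa(0)^2+\sum_ip_i\kappa(p_i)^2,\quad U=\gamma(0)^2+\sum_ip_i\gamma(p_i)^2,\quad R=\gamma(0)^2+\sum_{i\le\min(\mathrm{rank}\,\rho,\,10\sqrt n)}\gamma(p_i)^2 .$$
The symbol $\lesssim$ hides an absolute constant.

**Theorem 4.** *There is a measurement on $\mathcal O(n)$ copies in expectation with the following property. For every integer $1\le K\le n^{1/4}$ and every $f$ with an envelope at scale $10K^2/\sqrt n$, there is an estimator $\hat f$ such that, for all $\rho$ and $O$,*
$$\mathrm{Var}[\mathrm{Tr}(O\hat f)]\lesssim\frac Vn+\frac{BR}{n^2}.$$
*If $f$ is a polynomial of degree at most $K+1$, then $\mathbb E\hat f=f(\rho)$. If $g(x)=\int e^{isx}\mu(ds)$, then*
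$$\|\mathbb E\hat f-f(\rho)\|_1\le28\Big(\frac{2K^4}n\Big)^K\int(1+s^2)^K|\mu|(ds).$$
*The final measurement may be replaced by any single-copy measurement with an unbiased estimator $\hat o$ of $O$. The mean is then unchanged and the variance is $\lesssim(V+U\|O\|_{\rm sh}^2)/n$, where $\|O\|_{\rm sh}^2=\max_\sigma\mathbb E_\sigma\hat o^2$.*

The last statement covers local observables and calibrated noisy readout. For a Pauli operator of weight $w$ and an eigenstate $\phi_k$, it replaces the last term of the first bound in Theorem 2 by $3^w/(p_k\epsilon^2)$.

### 1.3 Related work

For $f(x)=x$ the complexity is known. Pure states were treated in [6]. Pelecanos, Spilecki and Wright [8] debiased Keyl's measurement [9] to handle mixed states, and Svetlichnyy [7] proved a matching lower bound. Taking $\gamma=\kappa=1$ in Theorem 4 recovers the upper bound of [8]. Our lower bound uses a planted-sign game, as [7] does. That game has a flat spectrum, whereas we must tilt each eigenstate by a different amount, and we analyze it differently.

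For a single eigenstate, the best earlier route is to purify and then apply [6]. Li, Theil, Harrow and Chuang [10] and Scharnhorst, Spilecki and Wright [11] produce $m$ purified copies from about $m/\Delta^2$ inputs. For a constant gap this already answers the optimality question of [5]. Our sorting step resets the symmetric-group register, as the circuits of [10] do, but keeps every row. Shadows of powers were studied in [12, 13], and the bound of [12] is $\mathcal O(tB/\epsilon^2)$.

Several tools come from elsewhere:

- The scalar identity in Lemma 6 is Kerov's formula for the cotransition measure [14].
- Lemma 10 is an algebraic form of Hörmander's $\bar\partial$ estimate [15] on a flag manifold.
- Inequality (13) is a Poisson form of the quantum Efron–Stein inequality, which [16] uses for spectrum estimation.
- Lemma 13 bounds a trace of Fisher information, in the spirit of Gill and Massar [17].
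- Bias reduction for functions of a covariance matrix is studied in [18], and well-conditioned extrapolation in [19].

### 1.4 Open problems

We expect that the factor $\log^6(2/\Delta)$ in Theorem 2 can be removed, and we have not optimized the dependence on $M$. A version of Theorem 1 valid at all accuracies would have to account for the error of approximating $f$ at scale $n^{-1/2}$. Finally, sorting takes $\mathrm{poly}(n,\log d)$ gates by generalized phase estimation (see [10]), but we make no efficiency claim for the joint measurement on each row.

## 2. Abbreviated preliminaries

On $N$ qudits, $O_a$ denotes $O$ acting on qudit $a$, and $S_{aa'}$ is a swap. Let $X_m=\sum_{a<m}S_{am}$ and $X^{(a)}=\sum_{a'\ne a}S_{aa'}$.

Schur–Weyl duality gives $(\mathbb C^d)^{\otimes N}=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$, with permutations acting on $\mathcal P_\lambda$. In Young's orthogonal basis, $X_m$ acts as the content (column minus row) of the box containing $m$ [20]. We write $\ell$ for the number of rows of $\lambda$.

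**Definition (sorting).** Measure $\lambda$, and reset $\mathcal P_\lambda$ to the basis vector of the tableau filled row by row. Let $\Pi$ project onto $\mathcal Q_\lambda$ tensored with that vector.

The tableau divides the qudits into rows, and the range of $\Pi$ lies in $\mathcal S_\lambda=\bigotimes_i\mathrm{Sym}^{\lambda_i}(\mathbb C^d)$. Regard each row as a system of bosons with annihilation operators $\mathsf a_{\mathsf xi}$, $\mathsf x\in[d]$. For a matrix $A$, put $A^{ij}=\sum_{\mathsf x,\mathsf y}A_{\mathsf{xy}}\mathsf a_{\mathsf xi}^\dagger\mathsf a_{\mathsf yj}$, and let $E^{ij}=I^{ij}$. Then $O^{ii}$ is the sum of $O_a$ over row $i$, and
$$[E^{ij},A^{kl}]=\delta_{jk}A^{il}-\delta_{il}A^{kj}.$$

**Fact A (Howe duality [21]).** The range of $\Pi$ consists of the vectors of $\mathcal S_\lambda$ killed by every $E^{ij}$ with $i<j$.

**Fact B ([22, 5]).** The standard symmetric joint measurement on $\mathrm{Sym}^m(\mathbb C^d)$ has elements $F_\psi\propto\psi^{\otimes m}d\psi$. With $\bar A=\sum_aA_a$,
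$$(d+m)\int F_\psi\mathrm{Tr}(O\psi)=\mathrm{Tr}O+\bar O,$$
$$(d+m)(d+m+1)\int F_\psi\mathrm{Tr}(O\psi)^2=(\mathrm{Tr}O+\bar O)^2+\mathrm{Tr}O^2+\overline{O^2}.$$
So if $\Psi$ is the outcome, $\mathrm{Tr}[O((d+m)\Psi-I)]$ has first moment operator $\bar O$ and second moment operator at most $\bar O^2+B+m$.

**Fact C ([23], Fact 1.15, Theorem 1.4, Proposition 2.2).** On $\rho^{\otimes N}$, the diagram $\lambda$ is distributed as the RSK shape of $N$ independent letters with law $p$. We have $|\mathbb E\lambda_i-Np_i|\le2\sqrt N$, and changing one letter changes $\lambda_i$ by at most $2$.

By Schensted's theorem, $\ell$ is the length of the longest strictly decreasing subsequence of the letters. In particular $\ell\le\mathrm{rank}\,\rho$.

## 3. Outline of main theorem

A **batch of mean $n\ge1$** draws $N\sim\mathrm{Poisson}(n)$ copies, sorts them, and applies the symmetric joint measurement to each row. Call the outcomes $\Psi_1,\dots,\Psi_\ell$. Given $f$, put $G(z)=g(z/n)$ and $y_i=\lambda_i-i$, and define
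$$w_i=\sum_{J\subseteq[i-1]}(-1)^{|J|}G[y_i,(y_j)_{j\in J}],\qquad\hat f_n=\frac1n\sum_iw_i\big((d+\lambda_i)\Psi_i-I\big).\tag{1}$$
The term $J=\emptyset$ is the weight one would use for labelled eigenstates. The other terms correct for the rows above.

By Fact B, $n\,\mathrm{Tr}(O\hat f_n)$ has first moment operator $W=\sum_iw_iO^{ii}$. We compare it with the permutation-invariant operator
$$T=T_N=\sum_aO_a\,G(X^{(a)}).$$
The weights are chosen so that $\Pi W\Pi=T\Pi$ exactly (Lemma 7). Sorting does not change the moments of $T$.

Let $X=X_{N+1}$ act on the copies and one extra qudit. The Poisson identity $\mathbb E[N\varphi(N)]=n\,\mathbb E\varphi(N+1)$ then gives
$$\mathbb E\hat f_n=m_g(1/n)\,\rho,\qquad m_g(h)=\mathbb E_{N\sim\mathrm{Poisson}(1/h)}\mathrm{Tr}_{[N]}\big[g(hX)(\rho^{\otimes N}\otimes I)\big].\tag{2}$$
Lemma 8 shows that $m_g(h)$ is close to a polynomial in $h$ with constant term $g(\rho)$. This lets us extrapolate the bias away.

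For the variance, write the sorted state as a mixture of unit vectors $\xi$ in the range of $\Pi$. Since $\|W\xi\|^2=\|T\xi\|^2+\|(1-\Pi)W\xi\|^2$, Fact B gives
$$n^2\,\mathrm{Var}[\mathrm{Tr}(O\hat f_n)]\le\mathrm{Var}(T)+\mathbb E\|(1-\Pi)W\xi\|^2+\mathbb E\sum_iw_i^2(B+\lambda_i).\tag{3}$$
The three terms come from the input (including the randomness of $N$), from sorting, and from the final measurement. With a single-copy measurement we use $n^{-1}\sum_aw_{\mathrm{row}(a)}\hat o_a$, and the last term becomes $\|O\|_{\rm sh}^2\,\mathbb E\sum_i\lambda_iw_i^2$. Appendix B bounds each term and proves the following.

**Proposition 5.** *If $f$ has an envelope at scale $10/\sqrt n$, then one batch of mean $n$ satisfies both variance bounds of Theorem 4.*

## 4. The compound estimation procedure

The learning algorithm runs independent batches of means $n/j^4$ for all $j\le n^{1/4}$. It uses fewer than $1.1n$ copies in expectation, so it can be cut off at $\mathcal O(n)$ copies with a small probability of failure. The estimator is
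$$\hat f=\sum_{j\le K}\alpha_j\hat f_{n/j^4},\qquad\alpha_j=\prod_{i\le K,\,i\ne j}(1-j^4/i^4)^{-1}.$$

*Proof of Theorem 4.* We have
$$\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(K-j)!\,(K+j)!}{2\,K!^2}\ge\frac12,\qquad\prod_{i\ne j}\Big(1+\frac{j^2}{i^2}\Big)\ge2^{j-1}.$$
Hence $|\alpha_j|\le2^{2-j}$. Since $\sum_j\alpha_j^2j^8\lesssim1$, Proposition 5 gives the variance bounds.

The $\alpha_j$ are Lagrange weights: $\sum_j\alpha_jQ(j^4/n)=Q(0)$ for every polynomial $Q$ of degree less than $K$. Both claims about the mean now follow from (2), Lemma 8, $\sum_j|\alpha_j|\le4$ and $\|\rho\|_1=1$. ∎

### 4.1 Choice of parameters

It remains to choose $K$ and an envelope, and to apply Chebyshev's inequality.

*Proof of Corollary 3.* Take $K=t-1$, $\delta=10K^2/\sqrt n$, $\gamma(x)=(|x|+t\delta)^{t-1}$ and $\kappa=2t\gamma$. Condition (E2) follows from $|f[x,y]|\le t\max(|x|,|y|)^{t-1}$. Then $V=\mathcal O_t(\mathrm{Tr}\rho^{2t-1}+n^{1-t})$ and $R=\mathcal O_t(\mathrm{Tr}\rho^{2t-2}+n^{3/2-t})$. ∎

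*Proof of the upper bounds in Theorem 2.* By (7) below, one extra batch of mean $n$ gives $p_j$ and $p_k$ to within $\Delta/8$ with probability $0.99$. After shrinking $\Delta$ by a constant factor, we know an interval $I=[a,a']$ that contains $p_j,\dots,p_k$ and lies at distance at least $\Delta$ from $0$ and from the other eigenvalues.

Set $K=\lceil\ln n\rceil$, $\delta=10K^2/\sqrt n$ and $\sigma=\Delta/(C_1\sqrt K)$. The first term of the copy bound ensures $n\Delta^2\ge C_2K^6$, for large constants $C_2\gg C_1$. Hence $\delta\le\sigma$ and $e^{-\Delta/(8\delta)}\le n^{-10}$.

Let $\chi$ be the indicator of $[a-\Delta/2,a'+\Delta/2]$ convolved with a Gaussian of variance $\sigma^2$, and let $f=\chi-\chi(0)$. Let $I'$ be the set of points within $3\Delta/4$ of $I$, and let $Z$ be the set of points of $I'$ at distance at least $\Delta/4$ from $I$. On $I$ we have $\chi\ge1-n^{-10}$. In the strip $|\mathrm{Im}\,z|\le\delta$, Gaussian tails give:

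- $|\chi|\le2$ and $|\chi'|\le2/\sigma$ everywhere;
- $|\chi'|\le n^{-10}$ if $\mathrm{Re}\,z\notin Z$;
- $|\chi|\le n^{-10}$ if $\mathrm{Re}\,z\notin I'$.

With $C$ a large constant, take
$$\gamma(x)=\frac{Ce^{-\mathrm{dist}(x,I')/(2\delta)}}{\max(x,a)}+n^{-5},\qquad\kappa(x)=\frac{Ce^{-\mathrm{dist}(x,I')/(2\delta)}}\Delta+\frac{Ce^{-\mathrm{dist}(x,Z)/(2\delta)}}\sigma+n^{-5}.$$

For (E1), use $g(z)=\int_0^1\chi'(\theta z)d\theta$ to the left of $I'$, and $g=f/z$ elsewhere.

For (E2), if neither point lies in $I'$ then $|f[x,y]|\le n^{-5}$. Otherwise let $x\in I'$, so that $x\ge\Delta/4$.

- If $|x-y|\ge\Delta/8$, then $(x+|y|)f[x,y]^2\lesssim x/\Delta^2$.
- If $|x-y|<\Delta/8$, then $x/2\le y\le2x$. Either one of the points lies in $Z$, where $|f[x,y]|\le2/\sigma$ suffices, or the segment between them misses $Z$ and $|f[x,y]|\le n^{-10}$.

At $0$ and at the eigenvalues outside $I$, both $\gamma$ and $\kappa$ are $\lesssim n^{-5}$. On $I$ we have $\kappa\lesssim1/\Delta$ and $\gamma\lesssim1/x$. Therefore $V\lesssim\mathrm{Tr}(\rho P)/\Delta^2$, $U\lesssim\mathrm{Tr}(\rho^{-1}P)$ and $R\lesssim\mathrm{Tr}(\rho^{-2}P)$.

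The Fourier density of $\chi'$ is at most $e^{-\sigma^2s^2/2}$ in modulus, and passing to $g$ only contracts frequencies. So the bias is $\lesssim\sigma^{-1}\big(CK^5/(n\sigma^2)\big)^K\le n^{-5}$. Also $\|f(\rho)-P\|_1\lesssim n^{-5}$. Both errors are negligible because $n\ge1/\epsilon$.

For $\rho P$, use $f_1(x)=xf(x)$ and multiply both envelope functions by $3(|x|+\Delta)$. Condition (E2) follows from $f_1[x,y]=xf[x,y]+f(y)$, taken with $|x|\le|y|$. Now $f_1/x=\chi-\chi(0)$ is a constant plus a function with Fourier density $\lesssim e^{-\sigma^2s^2/2}$, so the same bias bound holds. ∎

*Proof of the upper bound in Theorem 1.* Only the values of $f$ near $p_1,\dots,p_r$ matter, so we may assume $g\in C_c^\infty(0,\infty)$.

By duality for bipartite matching, there are $s_i,s_i'\ge0$ with $s_i+s_j'\ge p_if[p_i,p_j]^2$ for $i,j\le r$ and $\sum_i(s_i+s_i')\le V_f$. After averaging over equal eigenvalues, they depend only on $p_i$. The injection $\pi(i)=r+i$ shows that
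$$\sum_ip_ig(p_i)^2\le V_f.\tag{4}$$
Set $\kappa(0)^2=V_f$ and $\kappa(p_i)^2=(s_i+s_i')/p_i+g(p_i)^2+V_f$. On the set $\Sigma=\{0,p_1,\dots,p_r\}$, (E2) then holds with slack $(|x|+|y|)V_f$.

Extend $\kappa$ to be constant near each point of $\Sigma$, equal to a large constant outside slightly larger neighbourhoods, and linear in between. Then (E2) holds everywhere with half the slack. If both points are near $\Sigma$, this follows from continuity and the vanishing of $f$ near $0$. Otherwise it follows because $(|x|+|y|)f[x,y]^2$ is bounded.

Take $K=1$ and $\delta=10/\sqrt n$, and convolve $g$ with a Gaussian of variance $\delta^2$. This changes $g$ by $\mathcal O_f(1/n)$ and $f'$ by $o(1)$, uniformly, so (E2) survives for large $n$. Condition (E1) holds with $\gamma=2|g|+C_f\delta$, whose logarithm is $1/\delta$-Lipschitz when $C_f$ is large. Replace $\kappa$ by $\kappa+\gamma$.

For small $\beta$ and $\epsilon$ we obtain $V\lesssim V_f$ and $R\lesssim R_f$. The bias is $\mathcal O_f(1/n)=o(\epsilon)$, since $n\ge V_f/\epsilon^2$. ∎

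The lower bounds are proved in Appendix C.

### 4.2 Comparison to alternative approaches

For the principal eigenstate, the known approaches compare as follows.

| Approach | Copies |
|---|---|
| Purify, measure, average [5], for constant $p_1\in(1/2,1)$ | $B/\epsilon^2+\epsilon^{-5/2}$ |
| Purify [10, 11], then measure [6] | $\Delta^{-2}(\sqrt B/\epsilon+\epsilon^{-2})$ |
| Theorem 2 | $\tilde{\mathcal O}(\Delta^{-2})+p_1/(\Delta\epsilon)^2+\sqrt B/(p_1\epsilon)$ |

Purification multiplies the $B$-dependent term by $\Delta^{-2}$. Applied one eigenstate at a time, it also needs gaps *inside* the top-$k$ eigenspace. Theorem 2 needs only the gap at the boundary of the eigenspace, and Theorem 4 needs no gap.

## Appendix A. Mean of the estimator

Put $R_m=(z-X_m)^{-1}$, $R^{(a)}=(z-X^{(a)})^{-1}$ and $H_m=z\prod_{a\le m}(1-R_a^2)$.

**Lemma 6.** *On $N$ qudits,*
$$H_N=z-\sum_aR^{(a)},\qquad\sum_aO_aR^{(a)}=\sum_{m\le N}H_{m-1}R_mO_mR_m.$$

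*Proof.* Let $S=S_{m,m+1}$. The operators $X_m$ and $X_{m+1}$ commute, and $X_{m+1}S=SX_m+1$. Therefore
$$R_{m+1}S=SR_m+R_mR_{m+1}.\tag{5}$$
Multiply by $S$ on the right and use (5) again to get $(1-R_m^2)R_{m+1}=SR_mS+R_mSR_m$.

Let $t_m=\mathrm{Tr}_{m+1}[O_{m+1}R_{m+1}]$. Then $(1-R_m^2)t_m=t_{m-1}+R_mO_mR_m$ and $t_0=\mathrm{Tr}O/z$. By induction,
$$H_Nt_N=\mathrm{Tr}O+\sum_mH_{m-1}R_mO_mR_m .$$
Next, $zR_{N+1}=1+\sum_aR_{N+1}S_{a,N+1}$. Apply (5) to each term, with qudit $a$ in the role of qudit $N$. With $\tilde H=z-\sum_aR^{(a)}$, this gives
$$\tilde Ht_N=\mathrm{Tr}O+\sum_aO_aR^{(a)}.$$
For $O=I$, the two displays read $H_N(t_N+1)=d+z=\tilde H(t_N+1)$. Hence $H_N=\tilde H$. Comparing them for general $O$ gives the second identity. ∎

Below, $\oint$ denotes $\frac1{2\pi i}\oint dz$ around all poles. By Lemma 6,
$$T_N=\sum_{m\le N}\oint G\,H_{m-1}R_mO_mR_m,\tag{6}$$
which shows that $T$ is Hermitian.

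**Lemma 7.** $\Pi W\Pi=T\Pi$.

*Proof.* On the range of $\Pi$, each $H_m$ and $R_m$ is a scalar, and $H_{m-1}R_m^2=H_{m-1}-H_m$. Also $\Pi O_m\Pi=\Pi O^{ii}\Pi/\lambda_i$ for $m$ in row $i$.

Row $i$ has contents $1-i,\dots,y_i$. The product defining $H_m$ telescopes, and at the end of row $i$ it equals $(z+i)\prod_{j\le i}\big(1-\frac1{z-y_j}\big)$. So the sum of $H_{m-1}-H_m$ over row $i$ is $\lambda_i\psi_i$, where
$$\psi_i(z)=\frac1{z-y_i}\prod_{j<i}\Big(1-\frac1{z-y_j}\Big).$$
Expanding the product shows that $\oint G\psi_i=w_i$. By (6), $\Pi T\Pi=\Pi W\Pi$. Finally, $T$ commutes with $\Pi$ because it commutes with permutations. ∎

**Lemma 8.** *If $g(x)=x^m$ with $m\ge1$, then $m_g$ is a polynomial of degree less than $m$ with constant term $\rho^m$. If $g(x)=e^{isx}$, there is a matrix polynomial $Q$ of degree less than $K$, with $Q(0)=e^{is\rho}$, such that for all $h>0$,*
$$\|m_g(h)-Q(h)\|_\infty\le7\big(2h(1+s^2)\big)^K.$$

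*Proof.* Expand $X^m$ into words of $m$ swaps. Group the words by the set partition $\pi$ of $[m]$ that records which swaps involve the same copy. The factorial moments of $N$ give
$$m_{x^m}(h)=\sum_\pi h^{m-|\pi|}M_\pi,$$
where $M_\pi$ is the partial trace of the word against $\rho^{\otimes|\pi|}$. We have $\|M_\pi\|\le1$. Tracing out a copy that occurs only once replaces its swap by $\rho$ on the extra qudit. This proves the first claim.

For $g=e^{isx}$, the resulting series converges absolutely for every complex $h$. Fix the partition $\pi'$ induced on the $v$ positions that are not singletons, and sum over the number of singletons in each of the $v+1$ gaps. The result is $h^{v-|\pi'|}$ times a partial trace of the Dyson term
$$(is)^v\int_{u_0+\dots+u_v=1}e^{isu_0\rho}S_1e^{isu_1\rho}\cdots S_ve^{isu_v\rho}\,du,$$
whose norm is at most $|s|^v/v!$. By the exponential formula for set partitions,
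$$\|m_g(h)\|\le\exp\sum_{l\ge2}\frac{|h|^{l-1}|s|^l}{l!}\le e\qquad\text{for }|h|\le\frac1{1+s^2}.$$
So the $l$th Taylor coefficient has norm at most $e(1+s^2)^l$.

Let $Q$ be the Taylor polynomial of degree $K-1$, and let $u=h(1+s^2)$. If $u\le1/2$, the remainder is at most $2eu^K$. If $u>1/2$, then $\|m_g(h)\|\le1$ for real $h>0$ bounds it by $1+e\sum_{l<K}u^l\le7(2u)^K$. ∎

## Appendix B. Variance of the estimator

Put $b=10\sqrt n$ and $x_i=np_i$. In this appendix we write $\gamma(x),\kappa(x)$ for $\gamma(x/n),\kappa(x/n)$. They form an envelope at scale $b$ for $G$ and $F(z)=zG(z)$.

### B.1 Typical diagrams

For $t=3/b$, Fact C and McDiarmid's inequality give
$$\mathbb Ee^{t|\lambda_i-x_i|}\le2\,\mathbb E\exp\big(2t\sqrt N+t|N-n|+t^2N/2\big)\lesssim1.\tag{7}$$
Call a batch *typical* if $N\le2n$ and $\ell\le b$. We have $\Pr[N>2n]\le e^{-n/3}$. Counting decreasing subsequences gives $\Pr[\ell\ge m]\le n^m/m!^2$, so $\Pr[\ell>b]\le e^{-2b}$. Since $\mathbb E[(1+N)^8e^{8N/b}]\lesssim n^8e^{0.16b}$, Cauchy–Schwarz yields
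$$\mathbb E\big[(1+N)^4e^{4N/b}\,\mathbf 1_{\rm atypical}\big]\lesssim1.\tag{8}$$
Write $\Lambda_i=\lambda_i+b$, $\gamma_i=\gamma(y_i)$ and $\kappa_i=\kappa(y_i)$. With expectations restricted to typical batches,
$$\mathbb E\sum_i\Lambda_i\kappa_i^2\lesssim nV,\qquad\mathbb E\sum_i\Lambda_i\gamma_i^2\lesssim nU,\qquad\mathbb E\sum_i\gamma_i^2\lesssim R.\tag{9}$$
To see the first bound, note that $\Lambda_i\kappa_i^2\lesssim(x_i+b)\kappa(x_i)^2e^{3|\lambda_i-x_i|/b}$, and apply (7). There are at most $b$ rows, and those with $x_i<b$ contribute $\lesssim b^2\kappa(0)^2$ in total. The other two bounds follow in the same way.

### B.2 The weights

Apply Cauchy's formula on the boundary of the union of the discs of radius $b$ around real points $z_0,\dots,z_m$. By (E1),
$$|G[z_0,\dots,z_m]|\le e\,b^{-m}\sum_l\gamma(z_l).\tag{10}$$
In particular, $|w_i|\lesssim(1+N)e^{2N/b}\gamma(0)$ in every batch. By (8), atypical batches contribute $\lesssim B\gamma(0)^2$ to the last two terms of (3). In the single-copy version they contribute $\lesssim(1+\|O\|_{\rm sh}^2)\gamma(0)^2$.

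For $i<j$, let $c_{ij}=\lambda_i-\lambda_j+2(j-i)$. These satisfy $c_{ij}+c_{jk}=c_{ik}$.

**Lemma 9.** *In a typical batch, $\sum_iw_i^2\lesssim\sum_i\gamma_i^2$ and $\sum_i\lambda_iw_i^2\lesssim\sum_i\Lambda_i\gamma_i^2$. Moreover, there are numbers $u_i$ with $\sum_i\Lambda_iu_i^2\lesssim\sum_i\Lambda_i\kappa_i^2$ such that, for $i<j$,*
$$\Lambda_i\Lambda_j\frac{(w_i-w_j)^2}{c_{ij}}\lesssim\Lambda_iu_i^2+\Lambda_ju_j^2.\tag{11}$$

*Proof.* We have $\sum_i\Lambda_i\le2b^2$. Put $\tilde\gamma=b^{-2}\sum_i\Lambda_i\gamma_i$ and $u_i=\kappa_i+\tilde\gamma$. Cauchy–Schwarz gives $\tilde\gamma^2\sum_i\Lambda_i\le4\sum_i\Lambda_i\gamma_i^2$, and hence the bound on $\sum_i\Lambda_iu_i^2$.

Let $I$ be $\{i\}$ or $\{i,i+1\}$, and let $\gamma_I=\sum_{l\in I}\gamma_l$. By (10), $(1+1/b)^\ell\le e$, and $\Lambda_j\ge\Lambda_i$ for $j<i$,
$$\sum_{\emptyset\ne J\subseteq[i-1]}|G[y_I,y_J]|\lesssim b^{-|I|}\sum_{j<i}(\gamma_I+\gamma_j)\lesssim\frac{b^{2-|I|}}{\Lambda_i}(\gamma_I+\tilde\gamma).\tag{12}$$
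So $e_i=w_i-G(y_i)$ satisfies $|e_i|\lesssim\gamma_i+b^{-1}\sum_j\gamma_j$ and $\Lambda_i|e_i|\lesssim b(\gamma_i+\tilde\gamma)$. These two bounds give the first and second claims, respectively.

For $i<j$ we have $y_iG[y_i,y_j]=F[y_i,y_j]-G(y_j)$ and $\Lambda_i\le|y_i|+2b$. So (E2) and (10) give
$$\Lambda_i|G[y_i,y_j]|\lesssim\kappa_i+\kappa_j.$$

Suppose $c_{ij}\ge b$, and write $w_i-w_j=(y_i-y_j)G[y_i,y_j]+e_i-e_j$. Since $y_i-y_j\le\min(c_{ij},\Lambda_i)$, the first part contributes $\lesssim\Lambda_j(\kappa_i^2+\kappa_j^2)$ to (11). Since $\Lambda_i/c_{ij}\le2\Lambda_j/b$, the rest contributes $\lesssim(\Lambda_i^2e_i^2+\Lambda_j^2e_j^2)/b\lesssim b(u_i^2+u_j^2)$.

Suppose $c_{ij}<b$. Then $\Lambda_m$ and $u_m$ vary by bounded factors over $i\le m\le j$. Subtracting $\psi_{m+1}$ from $\psi_m$ gives
$$w_m-w_{m+1}=c_{m,m+1}\sum_{J\subseteq[m-1]}(-1)^{|J|}G[y_m,y_{m+1},y_J].$$
By (12) and the bound on first differences, $\Lambda_m|w_m-w_{m+1}|\lesssim c_{m,m+1}u_m$. Summing over $m$ gives $\Lambda_j|w_i-w_j|\lesssim c_{ij}u_j$. So the left side of (11) is $\lesssim bu_j^2$. ∎

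With (9), this bounds the last term of (3) by $\mathcal O(BR+nU)$. In the single-copy version the bound is $\mathcal O(nU\|O\|_{\rm sh}^2)$.

### B.3 Variance due to sorting

**Lemma 10.** *For $\eta\in\mathcal S_\lambda$, we have $\|(1-\Pi)\eta\|^2\le\sum_{i<j}\|E^{ij}\eta\|^2/c_{ij}$.*

*Proof.* Let $L=\sum_{i<j}E^{ji}E^{ij}/c_{ij}$. By Fact A its kernel is the range of $\Pi$, so it suffices to show $L^2\succeq L$. Put $v_{ij}=E^{ij}\eta/c_{ij}$. Then
$$\|L\eta\|^2=\sum_{i<j,\;k<l}\Big(\langle E^{kl}v_{ij},E^{ij}v_{kl}\rangle+\langle v_{ij},[E^{ij},E^{lk}]v_{kl}\rangle\Big).$$
The first inner product is nonnegative whenever $E^{ij}$ and $E^{kl}$ commute. For $(i,j)=(k,l)$, the second equals $(\lambda_i-\lambda_j+2)\|v_{ij}\|^2$.

Every other nonzero term belongs to a unique triple $i<j<k$. With $A=E^{ij}v_{jk}$, $A'=E^{jk}v_{ij}$ and $C=v_{ik}$, that triple contributes
$$2\,\mathrm{Re}\big(\langle A,A'\rangle+\langle C,A\rangle-\langle C,A'\rangle\big)=2\,\mathrm{Re}\langle A-C,A'+C\rangle+2\|C\|^2.$$
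The relation $[E^{ij},E^{jk}]=E^{ik}$ gives $c_{jk}(A-C)=c_{ij}(A'+C)$. So the contribution is at least $2\|v_{ik}\|^2$.

Each pair $i<k$ has $k-i-1$ middle indices. Hence $\|L\eta\|^2\ge\sum_{i<k}c_{ik}\|v_{ik}\|^2=\langle\eta,L\eta\rangle$. ∎

**Lemma 11.** *In a typical batch there are $\sigma_{ij}=\sigma_{ji}\ge\|O^{ij}\xi\|^2$, for $i\ne j$, with $\sum_{j\ne i}\sigma_{ij}/\Lambda_j\le4\Lambda_i$.*

*Proof.* Normal ordering gives $\|O^{ij}\xi\|^2=\langle(O^2)^{jj}\rangle+s_{ij}$. Here $s_{ij}$ is the sum of $\langle\xi,O_aO_{a'}S_{aa'}\xi\rangle$ over $a$ in row $i$ and $a'$ in row $j$. Set $\sigma_{ij}=s_{ij}+\lambda_i+\lambda_j$.

Fix a qudit $a$ in row $i$. Treat it as a new row $0$, and treat the rest of row $i$ as an ancilla. Let $\eta=O_a\xi$. By symmetry within row $i$,
$$s_{ij}=\lambda_i\big(\|E^{j0}\eta\|^2-\|\eta\|^2\big).$$
For $j\ne i$ put $v_j=E^{j0}\eta/\Lambda_j$. Let $Q=\sum_j\Lambda_j\|v_j\|^2$ and $\eta'=\sum_jE^{0j}v_j$, so that $Q=\langle\eta,\eta'\rangle$.

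Row $0$ is empty in each $v_j$, so $\|\eta'\|^2=\sum_{j,k}\langle v_j,E^{jk}v_k\rangle$. For $j<k$, both different from $i$, we have $E^{jk}\eta=0$, and therefore $E^{jk}v_k=\Lambda_jv_j/\Lambda_k$. Thus
$$\|\eta'\|^2=\sum_j\|v_j\|^2\Big(\lambda_j+1+2\Lambda_j\sum_{k>j,\,k\ne i}\Lambda_k^{-1}\Big)\le3Q.$$
Since $Q^2\le\|\eta'\|^2$, we get $Q\le3$. Hence $\sum_{j\ne i}\sigma_{ij}/\Lambda_j\le3\lambda_i+\lambda_i\ell/b+\ell\le4\Lambda_i$. ∎

For $i<j$ we have $E^{ij}W\xi=[E^{ij},W]\xi=(w_j-w_i)O^{ij}\xi$. Lemmas 9–11 now give, in a typical batch,
$$\|(1-\Pi)W\xi\|^2\le\sum_{i<j}\frac{(w_i-w_j)^2}{c_{ij}}\sigma_{ij}\lesssim\sum_iu_i^2\sum_{j\ne i}\frac{\sigma_{ij}}{\Lambda_j}\lesssim\sum_i\Lambda_i\kappa_i^2 .$$
By (9), the expectation is $\mathcal O(nV)$.

### B.4 Variance due to the input

We first show that
$$\mathrm{Var}(T)\le n\,\mathbb E\,\mathrm{Tr}\big[\rho^{\otimes(N+1)}(T_{N+1}-T_N\otimes I)^2\big].\tag{13}$$
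Let $|\rho\rangle$ purify $\rho$, and let $\Omega$ be the coherent state of amplitude $\sqrt n|\rho\rangle$. The displaced number operator dominates $1-|\Omega\rangle\langle\Omega|$, so
$$\mathrm{Var}(T)\le\sum_{\mathsf x}\big\|(\mathsf a_{\mathsf x}-\sqrt n\langle\mathsf x|\rho\rangle)T\Omega\big\|^2.$$
The $N$-particle component of the vector on the right is $\sqrt{n\Pr[N]}\,\langle\mathsf x|_{N+1}(T_{N+1}-T_N\otimes I)|\rho\rangle^{\otimes(N+1)}$. This proves (13).

Next we control the law of $X=X_{N+1}$. Let $\mathbb P_i$ and $\mathbb E_i$ refer to measuring $X$ on $\rho^{\otimes N}\otimes\phi_i$. Put
$$M=\sum_ip_i\,\mathbb E_i\kappa(X)^2,\qquad L_i=\big(\kappa^2-e^2\kappa(x_i)^2\big)_+.$$
All expectations are finite because $|X|\le N$.

**Lemma 12.** *We have $\mathbb E_i(X-x_i)^2=n$, $\;M\lesssim V$, and $\mathbb E_iL_i(X)\lesssim V$.*

*Proof.* Add one more copy of $\rho$, and let $S$ swap it with the extra qudit. The operators $Y=X+S$ and $X'=SXS$ commute, and (5) gives $h(Y)S=h(X)S+h[Y,X']$ for polynomials $h$. By interpolation this holds for every function $h$, whatever value is assigned to $h[x,x]$.

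The Poisson identity gives $\mathbb E_i[Xh(X)]=n\,\mathbb E\langle h(Y)S\rangle$. Also $\langle h(X)S\rangle=p_i\langle h(X)\rangle$. Hence
$$\mathbb E_i[(X-x_i)h(X)]=n\,\mathbb E\,h[Y,X'].$$
Here $X'$ has law $\sum_jp_j\mathbb P_j$, and $\mathbb E\varphi(Y)=\mathbb E_i[(N/n)\varphi(X)]$. Taking $h=x-x_i$ proves the first claim.

Now take $h=L_i/(x-x_i)$. Since $L_i$ vanishes within distance $b$ of $x_i$, we have $|h|\le L_i/b$ and $|h'|\le3\kappa^2/b^2$. Treating $|x-y|\ge b$ and $|x-y|<b$ separately gives
$$|h[x,y]|\le b^{-2}\big(L_i(x)+23\kappa(y)^2\big).$$
Using (8) for $N>2n$,
$$\mathbb E_iL_i\le\tfrac1{100}\big(2\,\mathbb E_iL_i+23M\big)+\mathcal O(\kappa(0)^2).$$
So $\mathbb E_iL_i\le M/4+\mathcal O(\kappa(0)^2)$. Averaging $\kappa^2\le e^2\kappa(x_i)^2+L_i$ with weights $p_i$ gives $M\le M/4+\mathcal O(V)$. Both remaining claims follow. ∎

Let $P_x$ be the spectral projectors of $X$. By (6) and Lemma 6,
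$$T_{N+1}-T_N\otimes I=\sum_{x,x'}k(x,x')P_xO_{N+1}P_{x'},\qquad k(x,x')=F[x,x']-\sum_{a\le N}G[x,x',X^{(a)}].$$
The last sum is central in the group algebra of $S_N$, so it is a scalar once $\lambda$ is given. The same is true of $Z=\sum_a\kappa(X^{(a)})$. By (10) and the recursion for divided differences,
$$|G[x,x',y]|\lesssim\frac{\gamma(x)+\gamma(x')+\gamma(y)}{b\,(b+|x-x'|)}.$$
Let $\zeta(x,x')=(|x|+b)/(|x|+|x'|+b)$, and note that $b/(b+|x-x'|)\le2\zeta$. For $N\le2n$, (E2) then gives
$$k(x,x')^2\lesssim\kappa(x)^2\zeta(x,x')+\kappa(x')^2+Z^2/n^2.\tag{14}$$
For $N>2n$ we have $|k|\lesssim(1+N)e^{N/b}\kappa(0)$. By (8), these batches contribute $\mathcal O(n\kappa(0)^2)$ to (13).

Each $P_x$ commutes with $\rho^{\otimes(N+1)}$. So the expectation in (13) is the integral of $k^2$ against the measure
$$\nu(x,x')=\mathbb E\big\|P_x\big(\sqrt\rho^{\,\otimes N}\otimes O\sqrt\rho\big)P_{x'}\big\|_F^2,$$
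refined by $N$ and $\lambda$. We integrate the terms of (14), starting from the last.

We have $Z^2\le N\sum_a\kappa(X^{(a)})^2$, and the sum has expectation $nM$. So the last term contributes at most $2M$. The second marginal of $\nu$ is at most $\sum_jp_j\mathbb P_j$, so the middle term contributes at most $M$.

For the first term, expand $O$ in an eigenbasis of $\rho$. Conjugation by a tensor power of a diagonal unitary fixes every $P_x$. It multiplies the diagonal part of $O$ and the off-diagonal matrix units by distinct characters, so these pieces are orthogonal. Hence
$$\nu=\nu_{\rm diag}+\sum_{i\ne j}p_j|O_{ij}|^2\nu_{ij},$$
where $\nu_{ij}$ is a probability measure with marginals $\mathbb P_i$ and $\mathbb P_j$. The first marginal of $\nu_{\rm diag}$ is at most $\sum_ip_i\mathbb P_i$, so it contributes at most $M$.

Under $\nu_{ij}$, use $\kappa^2\le e^2\kappa(x_i)^2+L_i$ and $x_j\zeta\le\min(x_j,\,|x|+b+|x'-x_j|)$. By Lemma 12, the off-diagonal part contributes at most a constant times
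$$\sum_{i,j}|O_{ij}|^2\Big(p_jV+\kappa(x_i)^2\min(p_j,\;p_i+3b/n)\Big).$$
If $x_i\ge b$, bound the minimum by $4p_i$. Otherwise bound it by $p_j$ and use $\kappa(x_i)\le e\kappa(0)$. The rows and columns of $(|O_{ij}|^2)$ sum to at most $1$, so the total is $\mathcal O(V)$.

Thus $\mathrm{Var}(T)\lesssim nV$. Together with B.2, B.3, (3) and $U\le V$, this proves Proposition 5. ∎

## Appendix C. Lower bounds

### C.1 A planted sign

Let $O$ be a Haar-random traceless $D\times D$ observable with eigenvalues $\pm1$. Fix $r\le D$, numbers $x_i\ge r$ and $\theta_i\in[0,1/2]$ for $i\le r$, and a matrix $Y_0\succeq0$ on a complementary space. Draw independent complex Gaussian vectors $v_i$ with covariance $(I+\theta_iO)/D$, and put
$$Y=\Big(\sum_ix_iv_iv_i^\dagger\Big)\oplus Y_0,\qquad\rho=Y/\mathrm{Tr}Y.$$
Apply any measurement to $\mathrm{Poisson}(\mathrm{Tr}Y)$ copies of $\rho$. Let $L_O$ be the law of the outcome given $O$.

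**Lemma 13.** $\mathbb E_O\|L_O-L_{-O}\|_{\rm TV}\lesssim\big(\sum_i\theta_i^2x_i^2/D\big)^{1/2}$.

*Proof.* The copies can be prepared from $r$ rows holding coherent states of amplitudes $\sqrt{x_i}v_i$. To do so, count the particles in each row, add $\mathrm{Poisson}(\mathrm{Tr}Y_0)$ copies of the known part, and shuffle. It therefore suffices to treat a POVM $\{F_m\}$ on these rows.

After averaging over the $v_i$, the rows are in a product of thermal states, which we call $\omega_O$. Row $i$ has occupation matrix $N_i=x_i(I+\theta_iO)/D$. Its state is proportional to $\bigoplus_lQ_i^{\otimes l}$, where $Q_i=N_i(I+N_i)^{-1}\propto e^{\beta_iO}$. Here $1\le e^{2\beta_i}\le(1+\theta_i)/(1-\theta_i)$, so $t_i:=\sinh\beta_i\in[0,2\theta_i]$.

Rotate $O$ with velocity $\dot O=i[H,O]$. Then $Q_i^{-1/2}\dot Q_iQ_i^{-1/2}=t_i\dot O$, so
$$\dot\omega=\omega^{1/2}\Big(\sum_it_i\dot O^{ii}\Big)\omega^{1/2}.$$
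Define the states $\omega_m=\omega^{1/2}F_m\omega^{1/2}/L_O(m)$, which average to $\omega$. Define $S_m\succeq0$ by $\mathrm{Tr}(AS_m)=\sum_it_i\mathrm{Tr}(A^{ii}\omega_m)$ for all $A$. Then $\dot L_O(m)=L_O(m)\mathrm{Tr}(\dot OS_m)$. Summing over an orthonormal basis of Hermitian $H$ gives
$$\big|\nabla\sqrt{L_O(m)}\big|^2=\tfrac14L_O(m)\|[O,S_m]\|_F^2\le L_O(m)\|S_m\|_F^2.\tag{15}$$

We now bound $\|S_m\|_F^2$ by a quantity linear in $\omega_m$. Let $\mathcal C=\sum_{i,j}t_it_jE^{ij}E^{ji}$, and let $\langle\cdot\rangle$ denote expectation in $\omega_m$. Work in an eigenbasis of $S_m$, with eigenvalues $s_1\ge s_2\ge\cdots$. Then $s_{\mathsf x}=\langle J_{\mathsf{xx}}\rangle$, where $J_{\mathsf{xy}}=\sum_it_i\mathsf a_{\mathsf xi}^\dagger\mathsf a_{\mathsf yi}$. For the small eigenvalues,
$$\sum_{\mathsf x>r}s_{\mathsf x}^2\le\frac{(\mathrm{Tr}S_m)^2}r\le\sum_it_i^2\langle E^{ii}\rangle^2\le\langle\mathcal C\rangle.$$

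For the large ones, split $E=E_1+E_2$ according to whether $\mathsf x\le r$ or $\mathsf x>r$. Correspondingly $\mathcal C=\mathcal C_{11}+2\mathcal C_{12}+\mathcal C_{22}$, with $\mathcal C_{22}\succeq0$. Normal ordering gives
$$\sum_{\mathsf x,\mathsf y\le r}J_{\mathsf{xy}}^\dagger J_{\mathsf{xy}}\preceq\mathcal C_{11}+r\sum_it_i^2E_1^{ii},\qquad0\preceq\sum_{\mathsf x\le r<\mathsf y}J_{\mathsf{xy}}^\dagger J_{\mathsf{xy}}=\mathcal C_{12}+r\sum_it_i^2E_2^{ii}.$$
Hence $\sum_{\mathsf x\le r}J_{\mathsf{xx}}^2\preceq\mathcal C+2r\sum_it_i^2E^{ii}$. Combining the two ranges,
$$\|S_m\|_F^2\le2\Big\langle\mathcal C+r\sum_it_i^2E^{ii}\Big\rangle.$$

The operator on the right does not depend on $m$, so averaging over $m$ replaces $\omega_m$ by $\omega$. By Wick's theorem,
$$\mathrm{Tr}(\omega E^{ij}E^{ji})=\delta_{ij}x_i^2+x_i+\mathrm{Tr}(N_iN_j),\qquad\mathrm{Tr}(N_iN_j)\le2x_ix_j/D.$$
Using $r\le x_i$, $r\le D$ and Cauchy–Schwarz, we get $\sum_mL_O(m)\|S_m\|_F^2\lesssim\sum_it_i^2x_i^2$.

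The unitary group satisfies the Poincaré inequality $\mathrm{Var}\,h\lesssim D^{-1}\mathbb E|\nabla h|^2$ [24]. With (15), this gives
$$\sum_m\mathrm{Var}_O\sqrt{L_O(m)}\lesssim\sum_i\theta_i^2x_i^2/D.$$
Since $-O$ has the same law as $O$, the mean of $\sum_m\big(\sqrt{L_O(m)}-\sqrt{L_{-O}(m)}\big)^2$ is at most four times the left side. Total variation distance is at most the square root of this sum. ∎

We use the lemma as follows. Suppose that with probability $0.95$, the state $\rho$ satisfies the promise, at least $n$ copies are drawn, and $\mathrm{Tr}(Of(\rho))>\epsilon$. Given $O$, the sign of the estimate from an $n$-copy protocol then distinguishes $L_O$ from $L_{-O}$. So the right side of Lemma 13 must be $\Omega(1)$.

### C.2 Lower bound in Theorem 1

As before, take $g\in C_c^\infty(0,\infty)$.

*The first term.* For an optimal injection $\pi$, the edges $\{i,\pi(i)\}$ form paths, cycles and loops. They split into three matchings, one of which has weight at least $V_f/3$. Let $O$ exchange the eigenvectors along each edge of this matching, act by a sign on each loop, and vanish elsewhere. Then $\mathrm{Tr}O^2\le2r$.

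The gradient of $\mathrm{Tr}(Of(\rho))$ is the matrix $A$ with entries $A_{ij}=f[p_i,p_j]O_{ij}$. Put $A_0=A-\mathrm{Tr}(\rho A)$ and $v=\mathrm{Tr}(\rho A_0^2)$. Averaging over the signs shows that some choice has $v\ge(1-p_1)V_f/3$.

Let $\rho_\pm\propto(1\pm\epsilon A_0/v)\rho(1\pm\epsilon A_0/v)$. For small $\epsilon$ both states satisfy the promise, and their targets differ by $4\epsilon+o(\epsilon)$. They have purifications with overlap $(v-\epsilon^2)/(v+\epsilon^2)$. Distinguishing them takes $\Omega(v/\epsilon^2)=\Omega(V_f/\epsilon^2)$ copies.

*The second term.* Let $D=2\lfloor B/2\rfloor$ and $n=c\sqrt{DR_f}/\epsilon$, for a small absolute constant $c$. We may assume $n\ge V_f/\epsilon^2$, since otherwise the first term gives the claim. Put $x_i=2np_i$.

By (4), the indices with $x_i>c^{3/2}D$ contribute at most $2nV_f/(c^{3/2}D)\le2\sqrt c\,R_f$ to $R_f$. After replacing $f$ by $-f$ if necessary, there is therefore a set $J$ on which $f(p_i)>0$ and $x_i\le c^{3/2}D$, and which has $R_J:=\sum_{i\in J}g(p_i)^2\ge R_f/4$.

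Apply Lemma 13 to the indices in $J$, with
$$\theta_i=\frac{3\epsilon f(p_i)}{p_i^2R_J},\qquad Y_0=\mathrm{diag}(x_i)_{i\notin J}.$$
Then $\sum_J\theta_i^2x_i^2/D\le144c^2$. As $\epsilon\to0$, both $x_i$ and $D$ are $\Omega_{p,f}(\epsilon^{-2})$, uniformly in $B$. So the hypotheses of the lemma hold, and the Gram matrix of the $v_i$ tends to the identity in probability. With probability tending to $1$, the promise holds and enough copies are drawn.

On $\mathbb C^D$ we have $f(\rho)=\sum_{i,j\in J}M_{ij}v_iv_j^\dagger$, where $M\to\mathrm{diag}(f(p_i))$ in probability. Each $v_j^\dagger Ov_i/\epsilon$ is bounded in probability. Hence, in probability,
$$\mathrm{Tr}(Of(\rho))=\sum_{i\in J}f(p_i)\,v_i^\dagger Ov_i+o(\epsilon).$$
The sum has mean $3\epsilon$ and variance at most $2\sum_Jf(p_i)^2/D\le c\epsilon^2$. For small $c$ it exceeds $2\epsilon$ with probability $0.99$. By Lemma 13, $n$ copies do not suffice. ∎

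### C.3 Lower bound in Theorem 2

In each construction, the unused trace is spread over a known block with eigenvalues at most $q/2$. We use the inequality $\|\sigma-\tau\|_1^2\le\mathrm{Tr}(\sigma^2\tau^{-1})-1$.

*The term $1/\Delta^2$.* Let $\rho_0$ have $k-1$ eigenvalues $4q$, an eigenvector $v$ with eigenvalue $q+\Delta$, and a block $qI_m$ with $m=\lfloor1/(2q)\rfloor\ge4$. For a Haar-random unit vector $u$ in that block, let $\rho_u=\rho_0+3\Delta(uu^\dagger-I_m/m)$.

All these states satisfy the promise. For $O=vv^\dagger$, the target is $1$ for $\rho_0$ and $0$ for $\rho_u$. Since $\mathbb E|\langle u,u'\rangle|^{2l}\le l!/m^l$ and $qm\ge1/4$,
$$1+\big\|\mathbb E\rho_u^{\otimes n}-\rho_0^{\otimes n}\big\|_1^2\le\mathbb E\Big(1+\frac{9\Delta^2}q\Big(|\langle u,u'\rangle|^2-\frac1m\Big)\Big)^n\le\frac1{1-36n\Delta^2}$$
whenever $36n\Delta^2<1$. So $n=\Omega(1/\Delta^2)$.

*The term $kq/(\Delta\epsilon)^2$.* Let $\rho_\pm$ contain $k$ qubit blocks
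$$\Big(2q-\frac\Delta2\Big)I+\frac\Delta2(\sigma_z\cos\alpha\pm\sigma_x\sin\alpha),\qquad\sin\alpha=\frac{2\epsilon}k,$$
and let $O=\bigoplus\sigma_x$. The targets are $\pm2\epsilon$, while $\mathrm{Tr}(\rho_+^2\rho_-^{-1})\le1+8\Delta^2\epsilon^2/(kq)$. This quantity is multiplicative over copies, so $n=\Omega(kq/(\Delta\epsilon)^2)$.

*The term $\sqrt{kB}/(q\epsilon)$.* Let $D=2\lfloor B/2\rfloor$ and $n=c\sqrt{kD}/(q\epsilon)$. We may assume $D\ge Ck/\epsilon^2$, with $C$ large in terms of $c$, since otherwise the previous term dominates. Apply Lemma 13 with $r=k$, $x_i=4nq$, $\theta_i=\theta=10\epsilon/k$ and $\mathrm{Tr}Y_0=2n-4nkq$. Its right side is $\mathcal O(c)$.

Write $v_i=(I+\theta O)^{1/2}v_i^0$, with $v_i^0$ isotropic. Since $D/k$ is large, the singular values of $(v_1^0,\dots,v_k^0)$ lie within $0.01$ of $1$ with probability $0.99$. The top $k$ eigenvalues of $\rho$ then lie in $[1.5q,3q]$, so the promise holds. Enough copies are drawn with probability $0.99$, because $n$ is large.

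Let $\tau_1,\dots,\tau_k$ be the eigenvalues of $O$ compressed to the span of the $v_i^0$. Since $O^2=I$,
$$\mathrm{Tr}(OP)=\sum_l\frac{\tau_l+\theta}{1+\theta\tau_l}\ge\sum_l\tau_l+\frac\theta2\Big(k-\sum_l\tau_l^2\Big).$$
The span is uniformly random, so $\mathbb E(\sum_l\tau_l)^2\le k/D$ and $\mathbb E\sum_l\tau_l^2\le2k^2/D$. Hence $\mathrm{Tr}(OP)>\epsilon$ with probability $0.99$. For small $c$, Lemma 13 shows that $n$ copies do not suffice. ∎
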